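# Minimax Regret for Lost-Sales Inventory Control with Lead Times under Adversarial Demand: A Marginal-Unit Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning in lost-sales inventory systems in which orders arrive after a lead time, the demand sequence is arbitrary, and only sales are observed. Earlier regret bounds require either zero lead time or stochastic demand. We prove a pathwise decomposition that bounds the cost gap between two ordering plans by the history of a single marginal unit, which can be read from sales data. It yields a deterministic algorithm whose dynamic regret has the optimal dependence on the horizon, the lead time, the time needed to sell out the stock, the number of products, and the path length of the comparator. The matching lower bound holds whenever the sell-out time is at least two replenishment cycles. For demand with an unknown number $M$ of stationary pieces, the same algorithm has regret $\tilde O(\sqrt{MT})$ at every lead time.

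## 1 Introduction

The lost-sales system with a lead time is a basic model of inventory theory and a standard test case for learning in systems with state. An order takes $L$ periods to arrive, and demand that finds the shelf empty is lost without being recorded. The usual benchmark is the best *base-stock policy*, which holds the sum of on-hand and outstanding stock at a fixed level in $[0,U]$.

For i.i.d. demand over $T$ periods, Huh et al. (2009) obtained regret $O(T^{2/3})$ against this benchmark. Zhang et al. (2020) improved the rate to $\sqrt T$, with a constant exponential in $L$. Agrawal and Jia (2022) reduced the leading term to $\tilde O((L+1)U\sqrt T)$. These analyses compare the learner with the steady state of a Markov chain, so they depend on stationarity.

A second line of work drops stationarity and treats inventory control as an extension of online convex optimization (Lugosi et al. 2017, Hihat et al. 2023, Ichikawa et al. 2026). It assumes that orders arrive at once, so that each period's cost is a convex function of that period's stock level.

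A lead time removes this property, and the resulting memory need not fade. If demand always exceeds the stock, a base-stock policy reorders exactly what has just arrived. Any disturbance of the pipeline then repeats every $L+1$ periods forever. The learner must therefore control a nonlinear, non-contracting system whose disturbances it only partly observes. To our knowledge, no sublinear regret bound is known for this problem, which leads to two questions.

> *Question 1: Is $\sqrt T$ regret attainable from sales data when the lead time is positive and demand is adversarial?*
>
> *Question 2: If so, how much does the lead time increase the minimax regret?*

The difficulty already appears for demand with $M$ stationary pieces. Amiri et al. (2026) attain the optimal rate $\tilde O(\sqrt{MT})$ for lost sales with zero lead time, but their guarantee for positive lead times is weaker.

> *Question 3: Can a learner that does not know $M$ attain $\tilde O(\sqrt{MT})$ regret with a positive lead time?*

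We answer Questions 1 and 3 affirmatively, and Question 2 with matching upper and lower bounds. The main observation is combinatorial. Total sales are determined by a sequence of stockouts selected backward from the end of the horizon, which the learner cannot know in advance. This sequence interlaces with one selected forward in time, which the learner can compute.

### 1.1 Contributions

We allow $n$ products that share a capacity $U$, with holding cost $h$ and lost-sales penalty $p$. Let $D$ be the number of periods that demand needs to exhaust the capacity. Let $P$ be the path length of the comparator's stock levels, so that $P=0$ gives the best base-stock policy. Throughout,
$$
\ell:=L+1,\qquad r:=p/\ell,\qquad c:=h+r,\qquad \kappa:=1+P/U,\qquad \lambda:=\ln(n+1).
$$

**A pathwise cost decomposition.** Theorem 3.3 bounds the cost gap between any two plans by an observable linear loss plus a movement cost. It makes no assumption on demand and uses no mixing argument.

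**Minimax regret under adversarial demand.** Without knowing $D$ or $P$, our algorithm has regret
$$
O\Big(U\sqrt{rc\,(L+D)\,\kappa\lambda T}+Uc\,(L+D)\,\kappa\lambda\Big).
$$
For $D\ge 2\ell$ and $T\ge3\ell$, we show that the minimax regret is
$$
\Theta\Big(U\min\big\{rT,\ \sqrt{rc\,D\,\kappa\lambda T}\big\}\Big).
$$
The constants are absolute for $n\ge2$. For $n=1$, the lower-bound constant depends on an upper bound for $r/h$. We do not determine the exact rate when $D<2\ell$.

In particular, suppose the cost coefficients are fixed and the capacity is comparable to the demand over a lead time, so that $D=O(\ell)$. The leading term is then $U\sqrt{\kappa\lambda T}$, with no further factor of $L$.

**Piecewise-stationary demand.** The same algorithm has regret $\tilde O(\sqrt{MT})$ against the best steady-state base-stock cost of each piece. Let $D_0$ be the expected time to sell $U$ units. For $M=1$ and $D_0=O(\ell)$, our leading term is smaller than that of Agrawal and Jia (2022) by a factor $\ell$. Their depletion time enters only additively, so their bound can be better when $D_0\gg\ell^3$.

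| Demand | Work | Lead time | Leading-order regret |
|---|---|---|---|
| i.i.d. | Agrawal and Jia (2022) | any | $\tilde O(\ell U\sqrt T)$ |
| $M$ pieces | Amiri et al. (2026) | zero | $\tilde O(\sqrt{MT})$ |
| $M$ pieces | **This work** | any | $\tilde O\big(U\sqrt{(1+D_0/\ell)MT}\big)$ |
| Adversarial | Ichikawa et al. (2026) | zero | $\tilde O\big(\sqrt{D(1+P)T}\big)$ |
| Adversarial | **This work** | any | $O\big(U\sqrt{(1+D/\ell)\kappa\lambda T}\big)$ |

*Table 1: Regret bounds for fixed $h$ and $p$. The second and fourth rows suppress the remaining problem parameters.*

### 1.2 Other Related Works

**Learning in inventory systems.** Janakiraman and Roundy (2004) proved that the lost-sales cost is convex in the base-stock level along each sample path. Our signal is the sample-path derivative that Huh et al. (2009) use for a level held fixed over a long cycle. We show that it remains valid while the level moves and demand is arbitrary. The description of sales by windows is the min-plus description familiar from window flow control (Le Boudec and Thiran 2001).

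Shi et al. (2016) separate target levels from implemented levels under a capacity constraint. The sell-out time, and the treatment of leftover stock as a switching cost at zero lead time, are due to Ichikawa et al. (2026). Hihat et al. (2023) showed that some such condition on demand is necessary.

**Online learning with memory.** Online convex optimization with memory (Anava et al. 2015) and nonstochastic control (Agarwal et al. 2019) assume finite or decaying memory, so they do not cover our system. Our linear learner combines the shifted entropy of Buchbinder et al. (2012) with the step-size aggregation of Zhang et al. (2018), in the switching-cost form of Zhao et al. (2022). Its sharp dependence on $L$ comes from a movement bound that uses only the rare negative signals.

## 2 Preliminaries

**Notations.** We write $[T]=\{1,\dots,T\}$, and time intervals consist of integers. A *window* is an interval of $\ell$ periods. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the 1-norm. For a sequence $b$ and an interval $E$, let
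$$
V_E(b):=\sum_{t,\,t+1\in E}\|b_{t+1}-b_t\|,\qquad V(b):=V_{[T]}(b).
$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants. We assume $h,p,U>0$ and $T\ge\ell$.

**Lost-sales dynamics.** The system starts empty, and all quantities vanish for $t\le0$. In period $t\in[T]$:

1. The learner orders $q_t\in\mathbb R^n_+$. The stock on hand becomes $I_t=x_{t-1}+q_{t-L}$.
2. Demand $d_t\in\mathbb R_+^n$ occurs. The learner observes only the sales $y_t=\min\{I_t,d_t\}$.
3. The leftover stock is $x_t=I_t-y_t$, and the cost is $h\|x_t\|+p\|d_t-y_t\|$.

Let $O_t=\sum_{s\le t}q_s$ and $Y_t=\sum_{s\le t}y_s$. The *inventory position* after ordering is $S_t=O_t-Y_{t-1}$. A *plan* is an order sequence whose positions stay in
$$
\mathcal Z:=\{z\in\mathbb R_+^n:\|z\|\le U\}.
$$
Given the demands, a plan is determined by its positions, and we write $C(S)$ for its total cost. A base-stock policy is a plan with constant position.

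**Regret.** For $P\ge0$, the regret of the learner's plan $S$ is
$$
\mathrm{Regret}(P):=C(S)-\inf\{C(u): u\text{ is a plan with }V(u)\le P\}.
$$
The comparator is chosen in hindsight. It faces the same demands and has its own stock and pipeline.

The *sell-out time* $D$ is the least positive integer such that every product has total demand at least $U$ in every $D$ consecutive periods of $[T]$. Every demand sequence has $D\le T+1$.

## 3 Cost Gap Decomposition along the Marginal Unit

We first consider one product. The following lemma reduces its cost to positions and total sales.

**Lemma 3.1.** *For every plan and every $t\in[T]$,*
$$
\sum_{s=t-L}^{t}y_s=S_{t-L}-x_t.\tag{3.1}
$$
*Moreover, for some $B$ with $0\le B\le\sum_{t=T-L+1}^T S_t$,*
$$
C(S)=p\sum_{t=1}^Td_t+h\sum_{t=1}^TS_t-c\ell\,Y_T-hB.\tag{3.2}
$$

By (3.1), the sales in a window are at most the position at its start. Equality holds when the window ends in a *stockout*, meaning a period with $x_t=0$.

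**The marginal unit.** Consider an imaginary infinitesimal unit ordered in period 1. After it arrives, it waits until the next stockout, is sold, and is reordered. Its sale times are
$$
\tau_0=0,\qquad \tau_k=\min\{t\in[\tau_{k-1}+\ell,T]:x_t=0\},
$$
with $\min\emptyset=\infty$. Let $K$ be the last index with $\tau_K\le T$. The *signal* is the cost of this unit:
$$
g_t=\begin{cases}-p,& t=\tau_k\text{ for some }k\ge1,\\ h,&\tau_{k-1}+\ell\le t<\tau_k\text{ for some }k\ge1,\\ 0,&\text{otherwise.}\end{cases}\tag{3.3}
$$
The learner knows $g_t$ at the end of period $t$. The next lemma connects it to total sales.

**Lemma 3.2 (Interlacing).** *For every interval $E=[t_1,t_2]\subseteq[T]$, there are disjoint windows $[s_k,s_k+L]\subseteq E$ with two properties:*

1. *The sales in window $k$ equal $S_{s_k}$.*
2. *Every $t\in[t_1+L,t_2]$ outside these windows has $y_t=d_t$.*

*For $E=[T]$, there are exactly $K$ windows, and $s_k\in[\tau_k-L,\tau_k]$.*

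With several products, we apply (3.3) to each one and obtain $g_t\in\{-p,0,h\}^n$.

**Theorem 3.3.** *Let $S$ and $u$ be plans for the same demand sequence, and let $g$ be the signal of $S$. Then*
$$
C(S)-C(u)\le\sum_{t=1}^T\langle g_t,S_t-u_t\rangle+2c\ell\,\big(V(S)+V(u)+U\big).
$$

*Proof.* Fix one product, put $\Delta_t=S_t-u_t$, and take the windows of Lemma 3.2 for $S$ and $E=[T]$. In window $k$, the plan $S$ sells exactly $S_{s_k}$, and $u$ sells at most $u_{s_k}$. In a period outside the windows, either $t\le L$ and neither plan sells, or $S$ meets all demand. So the total sales of $S$ minus those of $u$ are at least $\sum_k\Delta_{s_k}$. Since $c\ell=h\ell+p$, equation (3.2) gives
$$
C(S)-C(u)\le h\sum_{t=1}^T\Delta_t-(h\ell+p)\sum_{k=1}^K\Delta_{s_k}+h\sum_{t>T-L}u_t.\tag{3.4}
$$

By (3.3), the set $[T]$ splits into three parts: the disjoint windows $J_k=[\tau_k-L,\tau_k]$ for $k\in[K]$, the set $\{t-L:g_t=h\}$, and a remainder within the last $L$ periods. Since $s_k\in J_k$,
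$$
h\sum_{t\in J_k}(\Delta_t-\Delta_{s_k})-p\Delta_{s_k}\le-p\Delta_{\tau_k}+(hL+p)V_{J_k}(\Delta).
$$
For the second part,
$$
h\sum_{t:\,g_t=h}\Delta_{t-L}\le h\sum_{t:\,g_t=h}\Delta_t+hL\,V(\Delta).
$$
On the remainder, we use $\Delta_t\le S_t$. The right side of (3.4) is therefore at most
$$
\sum_tg_t\Delta_t+(2hL+p)V(\Delta)+h\sum_{t>T-L}(S_t+u_t).
$$
Summing over products and using $2hL+p\le2c\ell$ and $\|S_t\|,\|u_t\|\le U$ completes the proof. ∎

## 4 Online Policy Design via Marginal-Unit Descent

Theorem 3.3 calls for a slowly moving linear learner. Its targets may be infeasible, because a position can fall only through sales. Section 4.1 converts targets into orders, Section 4.2 gives the algorithm, and Section 4.3 shows that its rate is optimal.

### 4.1 From Targets to Feasible Orders

Given a target $z_t\in\mathcal Z$, we order so that
$$
S_{t,i}=\begin{cases}\max\{z_{t,i},\,S_{t-1,i}-y_{t-1,i}\},& z_{t,i}\le S_{t-1,i},\\ S_{t-1,i}+\theta_t(z_{t,i}-S_{t-1,i}),& z_{t,i}>S_{t-1,i}.\end{cases}\tag{4.1}
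$$
Here $\theta_t$ is the largest number in $[0,1]$ for which $\|S_t\|\le U$. The value $0$ is always admissible, the orders are nonnegative, and $S_1=z_1$.

Define the *excess* $e_t=(S_t-z_t)_+$ and the *deficit* $f_t=(z_t-S_t)_+$. The *age* of the excess of product $i$ is the observable quantity
$$
a_{t,i}=t-\max\{s\le t:e_{s,i}=0\}.
$$

**Lemma 4.1.** *For every target sequence, rule (4.1) satisfies:*

1. $V(S)\le V(z)$;
2. $\|f_t\|\le\|e_t\|$;
3. $a_{t,i}<L+D$ *and* $e_{t,i}\le|z_{t-a_{t,i},\,i}-z_{t,i}|$.

### 4.2 Algorithm and Regret Analysis

The algorithm keeps an upper estimate $H$ of the ages and restarts whenever an age reaches it. Let $G=rT$ and $\alpha=U/n$. The index $j$ ranges over $1,\dots,\lceil\log_2(2T)\rceil$.

> **Algorithm 1 (Marginal-Unit Descent).** Set $H=\ell$ and start an epoch.
>
> **At the start of an epoch,** set $\phi^j=z^j=0$, choose probability weights $w^j\propto2^{-j}$, and put
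> $$\beta=8cH,\qquad \eta_j=\min\Big\{\frac1\beta,\ 2^j\sqrt{\frac{\lambda}{\beta G}}\Big\},\qquad \gamma=\frac1U\min\Big\{\frac1{4\beta},\ \frac1{\sqrt{\beta G}}\Big\}.$$
>
> **In each period $t$:**
>
> 1. **Order.** Apply (4.1) with $z_t=\sum_jw_t^jz_t^j$.
> 2. **Observe.** Compute $g_t$ from (3.3). The marginal units are never reset.
> 3. **Update the targets.** For each $j$, set $\phi_{t+1}^j=(\phi_t^j-\eta_jg_t-\nu\mathbf 1)_+$ and $z_{t+1}^j=\alpha(\exp(\phi_{t+1}^j)-\mathbf 1)$. Here $\nu\ge0$ is the least value for which $\|z^j_{t+1}\|\le U$.
> 4. **Update the weights.** Set $\rho_t^j=\langle g_t,z_{t+1}^j\rangle+\beta\|z_{t+1}^j-z_t^j\|$ and $w_{t+1}^j\propto w_t^j\exp(-\gamma\rho_t^j)$.
> 5. **Restart.** If $\max_ia_{t,i}\ge H$, double $H$ and start a new epoch in period $t+1$.

Each coordinate of $g_t$ is negative at most once in any window. Thus $g_t^-:=(-g_t)_+$ acts on a slowly moving sequence as though its entries were at most $r$ rather than $p$.

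**Lemma 4.2.** *For every interval $E=[t_1,t_2]\subseteq[T]$ and every sequence $b_t\in\mathbb R_+^n$,*
$$
\sum_{t\in E}\langle g_t^-,b_t\rangle\le p\|b_{t_1}\|+r\sum_{t\in E}\|b_t\|+pV_E(b).
$$

This saving offsets the factor $\ell$ in the movement cost of Theorem 3.3. It gives the following guarantee within an epoch.

**Proposition 4.3.** *Let $E$ be an epoch with estimate $H$. For every sequence $u$ in $\mathcal Z$ with $V(u)\le P$,*
$$
\sum_{t\in E}\langle g_t,z_t-u_t\rangle+5cH\,V_E(z)\lesssim U\sqrt{rcH\kappa\lambda T}+UcH\kappa\lambda.
$$

Combining these results answers Question 1.

**Theorem 4.4.** *For every demand sequence and all $P\ge0$ simultaneously, Algorithm 1 satisfies*
$$
\mathrm{Regret}(P)\lesssim U\sqrt{rc\,(L+D)\,\kappa\lambda T}+Uc\,(L+D)\,\kappa\lambda .
$$

The bound is pathwise, so it also applies to demands generated in response to the learner's orders.

### 4.3 Regret Lower Bounds

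The next result applies to all learners, including randomized ones that observe uncensored demand and know $D$ and $P$.

**Theorem 4.5.** *Let $D\ge2\ell$, $T\ge3\ell$, and $P\ge0$. For every learner, there is a fixed demand sequence with sell-out time at most $D$ such that*
$$
\mathbb E\,\mathrm{Regret}(P)\ge c_0\,U\min\big\{rT,\ \sqrt{rcD\kappa\lambda T}\big\}.
$$
*The constant $c_0>0$ is absolute if $n\ge2$. If $n=1$, it depends only on an upper bound for $r/h$.*

This bound is attained. By (3.1), no plan sells more than $UT/\ell$ units, so never ordering has regret at most $UrT$. That matches Theorem 4.5 when $cD\kappa\lambda\ge rT$. Otherwise the square-root term dominates in Theorem 4.4, and Algorithm 1 matches it. This gives the minimax rate stated in Section 1.1 and answers Question 2. It also shows that censoring costs only a constant factor.

## 5 Discussion of Stochastic Demand

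Random demand need not have a small deterministic sell-out time. It suffices that, for some $D_0\ge1$,
$$
\mathbb E\big[\min\{d_{t,i},U\}\mid d_1,\dots,d_{t-1}\big]\ge U/D_0\qquad\text{for all }t,i.\tag{5.1}
$$
For independent demands, Wald's identity gives (5.1) whenever draws from each distribution accumulate $U$ units in expected time at most $D_0$. This is the type of depletion condition used by Agrawal and Jia (2022). Put $\bar D=L+D_0\ln(enT)$.

**Corollary 5.1.** *Under (5.1), Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Regret}(P)\lesssim U\sqrt{rc\bar D\kappa\lambda T}+Uc\bar D\kappa\lambda .
$$

The stochastic literature usually measures regret against steady-state costs. Let $\bar C_F(v)$ be the long-run expected average cost of base-stock level $v$ under i.i.d. demand with distribution $F$.

**Theorem 5.2.** *Let $n=1$, and let the demands $d_t\sim F_t$ be independent, have finite means, and satisfy (5.1). Suppose $[T]$ splits into $M$ intervals on each of which $F_t$ is constant. Then Algorithm 1 satisfies*
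$$
\mathbb E\,C(S)-\sum_{t=1}^T\inf_{v\in[0,U]}\bar C_{F_t}(v)\lesssim U\sqrt{rc\bar DMT}+Uc\bar DM .
$$

The algorithm uses neither $M$ nor $D_0$. Since $M\le\sqrt{MT}$, the bound is $\tilde O(\sqrt{MT})$ for fixed system parameters, which answers Question 3.

## Appendix A: Proof of Results in Section 3

### A.1 Proof of Lemma 3.1

We have $x_t=O_{t-L}-Y_t=S_{t-L}+Y_{t-\ell}-Y_t$, which is (3.1). Summing over $t$ gives
$$
\sum_{t=1}^Tx_t=\sum_{t=1}^{T-L}S_t-\sum_{t=T-L}^TY_t=\sum_{t=1}^TS_t-\ell Y_T-B,\qquad B:=\sum_{t=T-L+1}^T(O_t-Y_T).
$$
For $t>T-L$, we have $Y_{t-1}\le Y_T\le O_{T-L}\le O_t$. Hence $0\le O_t-Y_T\le S_t$. Substituting into $C(S)=h\sum_tx_t+p\sum_td_t-pY_T$ proves (3.2). ∎

### A.2 Proof of Lemma 3.2

Let $\mathcal T$ be the set of stockouts in $[t_1+L,t_2]$. Select its last element, then the last element at least $\ell$ periods earlier, and so on. List the selected times as $\sigma_1<\dots<\sigma_{K'}$ and put $s_k=\sigma_k-L$.

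The windows $[\sigma_k-L,\sigma_k]$ are disjoint, lie in $E$, and cover $\mathcal T$. Property 1 follows from (3.1). An uncovered $t\ge t_1+L$ has $x_t>0$, which gives property 2.

Now let $E=[T]$. The forward windows $[\tau_k,\tau_k+L]$, $k\in[K]$, are also disjoint and cover $\mathcal T$. Each contains at most one $\sigma_j$, so $K'\le K$. Each backward window contains at most one $\tau_j$, so $K\le K'$. Every forward window therefore contains exactly one $\sigma_j$, and the ordering forces $\sigma_k\in[\tau_k,\tau_k+L]$. ∎

## Appendix B: Proof of Upper Bounds in Section 4

### B.1 Proof of Lemma 4.1

Each coordinate of $S_t$ lies between those of $S_{t-1}$ and $z_t$. Therefore
$$
\begin{aligned}
\|S_t-S_{t-1}\|&=\|z_t-S_{t-1}\|-\|z_t-S_t\|\\
&\le\|z_t-z_{t-1}\|+\|z_{t-1}-S_{t-1}\|-\|z_t-S_t\|.
\end{aligned}
$$
Summing over $t\ge2$ and using $S_1=z_1$ proves part 1.

If $f_t\ne0$, then $\theta_t<1$, so $\|S_t\|=U\ge\|z_t\|$. This proves part 2.

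For part 3, fix a product. The claim is trivial if $e_t=0$, so assume $e_t>0$ and let $s=t-a_t$. Rule (4.1) places no order in a period with positive excess, so $O_s=O_t$. Hence $S_t\le S_s\le z_s$, and $e_t\le z_s-z_t$.

For every $v\in[s+L,t-1]$, we have $x_v=O_t-Y_v\ge S_t>0$, so all demand is met. The total demand in these periods is thus at most $S_s-S_t<U$. It follows that $a_t-L<D$. ∎

### B.2 Proof of Lemma 4.2

Extend the sequence by $b_t=b_{t_1}$ for $t<t_1$, and fix a product. Every sale time $\tau\in E$ of its marginal unit satisfies
$$
b_\tau\le\frac1\ell\sum_{t=\tau-L}^\tau b_t+V_{[\tau-L,\tau]}(b).
$$
These windows are disjoint and contain at most $L$ periods before $t_1$. Multiply by $p$ and sum over sale times and products. ∎

### B.3 Proof of Proposition 4.3

We may take $P=V(u)$, so that $\kappa<2T$. Number the periods of $E$ as $1,\dots,N$. Index $N+1$ refers to the iterates computed before any restart. Put
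$$
W^j=\sum_{t=1}^N\|z_{t+1}^j-z_t^j\|,\qquad W=\sum_{t=1}^N\|z_{t+1}-z_t\|.
$$
We will use $rN\le G$, $p\le G$, and $\max\{h,p\}\le cH=\beta/8$.

**Step 1: the loss of one step size.** Drop the index $j$. The vector $\phi_{t+1}-\phi_t+\eta g_t+\nu\mathbf 1$ is nonnegative, and it vanishes wherever $z_{t+1}$ is positive. Also, $\nu>0$ only if $\|z_{t+1}\|=U$. Hence
$$
\eta\langle g_t,z_{t+1}-u_t\rangle\le\langle\phi_{t+1}-\phi_t,\,u_t-z_{t+1}\rangle.
$$
The function $\Psi(\phi)=\alpha\sum_i(e^{\phi_i}-1-\phi_i)$ is convex and nonnegative, with $\Psi(\phi_1)=0$ and $\nabla\Psi(\phi_t)=z_t$. Therefore
$$
\sum_t\langle\phi_{t+1}-\phi_t,z_{t+1}\rangle\ge\Psi(\phi_{N+1})\ge0.
$$
All coordinates of $\phi_t$ lie in $[0,\lambda]$. Summation by parts in the remaining term gives
$$
\sum_{t=1}^N\langle g_t,z_{t+1}^j-u_t\rangle\le\frac{\lambda\,(\|u_N\|+V_E(u))}{\eta_j}.\tag{B.1}
$$

**Step 2: the movement of one step size.** Coordinate $i$ of $z^j$ increases only when $g_{t,i}=-p$. Since $\eta_jp\le1/8$, the increase is at most $2\eta_jp(z_{t,i}^j+\alpha)$. The sequence starts at zero and stays nonnegative, so its total decrease is at most its total increase. Lemma 4.2 with $b_t=z_t^j+\alpha\mathbf 1$ now gives $W^j\le4\eta_j(3GU+pW^j)$. Hence
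$$
W^j\le24\,\eta_jGU.\tag{B.2}
$$

**Step 3: the loss of the mixture.** Let $A=\sum_t\langle w_{t+1},\rho_t\rangle$ and $\Gamma_t=\sum_jw_t^je^{-\gamma\rho_t^j}$. Nonnegativity of $\mathrm{KL}(w_{t+1}\|w_t)$ gives $\gamma\langle w_{t+1},\rho_t\rangle\le-\ln\Gamma_t$. Also $\prod_t\Gamma_t\ge2^{-j}\exp(-\gamma\sum_t\rho_t^j)$ for every $j$. With (B.1) and (B.2), these imply
$$
A\le\sum_t\langle g_t,u_t\rangle+\frac{\lambda(\|u_N\|+V_E(u))}{\eta_j}+24\beta\eta_jGU+\frac j\gamma.\tag{B.3}
$$
This holds for every comparator sequence in $\mathcal Z$. Applying it to the zero sequence with $j=1$ yields
$$
A\le24GU+1/\gamma.\tag{B.4}
$$

**Step 4: the movement of the weights.** We have $\gamma|\rho_t^j|\le1$, and $w_t$ is the normalization of the vector $\tilde w$ with entries $w_{t+1}^je^{\gamma\rho_t^j}$. Thus
$$
\|w_{t+1}-w_t\|\le2\|\tilde w-w_{t+1}\|\le4\gamma\langle w_{t+1},|\rho_t|\rangle.
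$$
Moreover, $|\rho_t^j|\le\rho_t^j+2\langle g_t^-,z_{t+1}^j\rangle$. Lemma 4.2 with $b_t=z_{t+1}$ gives $\sum_t\langle g_t^-,z_{t+1}\rangle\le2GU+pW$. Together with (B.4),
$$
\sum_t\|w_{t+1}-w_t\|\le112\gamma GU+8\gamma pW+4.\tag{B.5}
$$

**Step 5: combining the bounds.** Since
$$
z_{t+1}-z_t=\sum_jw_{t+1}^j(z_{t+1}^j-z_t^j)+\sum_j(w_{t+1}^j-w_t^j)z_t^j,
$$
inequality (B.5) and the choice of $\gamma$ give
$$
\begin{aligned}
\sum_t\langle g_t,z_{t+1}\rangle+\beta W&\le A+\beta U\sum_t\|w_{t+1}-w_t\|\\
&\le A+112U\sqrt{\beta G}+2pW+4\beta U.
\end{aligned}
$$
Replacing $z_{t+1}$ by $z_t$ on the left costs at most $cHW$, and $\beta-2p-cH\ge5cH$. Therefore
$$
\sum_t\langle g_t,z_t\rangle+5cHW\le A+112U\sqrt{\beta G}+4\beta U.
$$

Choose $j$ with $2^{j-1}\le\sqrt\kappa<2^j$. This index is available because $\kappa<2T$, and it satisfies $j\le\sqrt\kappa$. Each of the last three terms of (B.3) is then $\lesssim U\sqrt{\kappa\lambda\beta G}+U\kappa\lambda\beta$. Since $V_E(z)\le W$, the proposition follows. ∎

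### B.4 Proof of Theorem 4.4

Fix a plan $u$ with $V(u)\le P$. We have $f_1=0$, and Lemma 4.1 gives $V(f)\le V(S)+V(z)\le2V(z)$. By Lemmas 4.1 and 4.2,
$$
\sum_t\langle g_t,S_t-z_t\rangle\le h\sum_t\|e_t\|+\sum_t\langle g_t^-,f_t\rangle\le c\sum_t\|e_t\|+2pV(z).
$$
Theorem 3.3 and $p\le c\ell$ then give
$$
C(S)-C(u)\le\sum_t\langle g_t,z_t-u_t\rangle+c\sum_t\|e_t\|+4c\ell V(z)+2c\ell U\kappa.\tag{B.6}
$$

An age grows by at most one per period. The restart rule therefore keeps all ages at most $H_E$ during an epoch $E$ with estimate $H_E$. In the first $H_E$ periods of the epoch, we use $\|e_t\|\le U$. Afterwards, Lemma 4.1 gives $\|e_t\|\le V_{[t-H_E,t]}(z)$, and this interval lies in $E$. Hence
$$
\sum_{t\in E}\|e_t\|\le H_E\,(U+V_E(z)).
$$
Every epoch starts with target zero, so $V(z)\le\sum_E(U+V_E(z))$. Since $\ell\le H_E$, the right side of (B.6) is at most
$$
\sum_E\Big[\sum_{t\in E}\langle g_t,z_t-u_t\rangle+5cH_E\big(V_E(z)+U\big)\Big]+2c\ell U\kappa .
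$$
The estimates double from one epoch to the next, and Lemma 4.1 keeps them at most $2(L+D)$. Apply Proposition 4.3 and sum the geometric series. ∎

## Appendix C: Proof of Theorem 4.5

A learner can outperform every base-stock policy by timing its orders to predictable demand. We construct a random sequence on which such timing gives no advantage. An averaging argument then gives a fixed sequence.

**Slots.** Let $N=\lfloor T/\ell\rfloor\ge3$. Demand occurs only in the periods $k\ell$, $k\in[N]$, which we call *slots*. In this appendix, $I_k$ and $d_k$ denote the stock on hand and the demand in slot $k$. Subtract $p$ times the total demand from all costs. The cost of any plan is then at least the sum of the slot costs
$$
h\ell\,\|(I_k-d_k)_+\|-p\,\|\min\{I_k,d_k\}\|,
$$
where $\ell$ is replaced by $\ell'=T-N\ell+1$ in the last slot. Equality holds for plans that order only in the periods $k\ell+1$, as our comparators do.

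For every learner, $I_k$ is determined before $d_k$ is drawn, $\|I_k\|\le U$, and $I_{k+1}\ge(I_k-d_k)_+$. We group the slots into independent *phases*, with a length parameter $m\ge1$.

**A phase when $n\ge2$.** The phase has $m+1$ slots, and the products are divided into two classes. Both classes start alive. In each of the first $m$ slots, each living class dies independently with probability $\pi=r/(2cm)$. A product has demand $U$ in the slots that its class survives, and demand $0$ from the slot of death on. In slot $m+1$, every product has demand $U$.

Add $pU$ to every slot cost. Keeping position $U$ in a single product then costs $UX$, where $X$ is $c\ell$ times the number of dead slots of its class.

For the learner, let $A_k$ be the stock in slot $k$ of the classes alive before that slot. Let $Z_k$ be the sum, over the classes dead by slot $k$, of their stock in the slot of death, with $Z_0=0$. Dead stock cannot be sold before slot $m+1$. So for $k\le m$, we have $A_k+Z_{k-1}\le U$, and the cost of slot $k$ is at least
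$$
c\ell Z_k+p(U-A_k-Z_{k-1}).
$$
Put $\iota_k=\mathbb E[U-A_k-Z_{k-1}]\ge0$. From $\mathbb EZ_k=\mathbb EZ_{k-1}+\pi\,\mathbb EA_k$ we obtain
$$
\mathbb EZ_k\ge U\big(1-(1-\pi)^k\big)-\pi\sum_{j=1}^m\iota_j .
$$
The last slot has nonnegative cost. The learner's expected cost in the phase is therefore at least
$$
U\,\mathbb EX+(p-c\ell m\pi)\sum_j\iota_j\ \ge\ U\,\mathbb EX.
$$

Let $X$ and $X'$ belong to the two classes, and put $\xi=(X-X')/2$. A class survives the phase with probability at least $1/2$, so
$$
\mathbb E\xi^2\ge\tfrac12\,\mathbb P(X'=0)\,\mathbb EX^2\ge\frac14\cdot\frac\pi2(c\ell)^2\sum_{j=1}^mj^2\ge\frac{rc(\ell m)^2}{48}.
$$

**A phase when $n=1$.** The phase has $m$ slots, and the product starts alive. If it is alive before slot $k$, it dies there with probability
$$
\pi_k=\frac{p}{p+h\ell(m-k+1)}.
$$
Demand is $U$ in the slots it survives. From the slot of death on, demand is $0$, except that it is $U/2$ in slot $m$.

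Let $\zeta_k$ equal $-p$ if the product survives slot $k$, equal $h\ell(m-k+1)$ if it dies there, and equal $0$ if it died earlier. The stock cannot fall between the death and slot $m$. Hence the cost of the phase is at least
$$
\sum_k\zeta_kI_k-\tfrac12(h\ell+p)U\,\mathbf 1\{\text{the product dies}\}.
$$
Equality holds for the base-stock levels $U/2$ and $U$. The $\zeta_k$ are martingale differences. So these two levels have the same expected cost, and no learner has a smaller one.

Put $\xi=\frac14\sum_k\zeta_k$. If the product is alive before slot $k$, the conditional variance of $\zeta_k$ is $ph\ell(m-k+1)$. For $k\le\lceil m/2\rceil$, we have $1-\pi_k\ge e^{-2r/(hm)}$, and the product is alive before slot $k$ with probability at least $e^{-r/h}$. Thus
$$
\mathbb E\xi^2\ge\frac{e^{-r/h}}{64(1+r/h)}\,rc(\ell m)^2 .
$$
For $n=1$, the constants below may depend on an upper bound for $r/h$.

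**A segment.** A *segment* consists of $R$ consecutive phases, with the same classes if $n\ge2$. In both constructions there are two candidate policies whose costs differ by $2U\xi$ in a phase. The learner's expected cost is at least their common mean. Its expected regret against the better candidate on the segment is therefore at least $U\,\mathbb E|\Sigma|$, where $\Sigma$ is a sum of $R$ independent copies of $\xi$.

We have $\mathbb E\xi=0$ and $|\xi|\le c\ell m$. With $v=\mathbb E\Sigma^2$, this gives $\mathbb E\Sigma^4\le3v^2+(c\ell m)^2v$. By Hölder's inequality,
$$
\mathbb E|\Sigma|\ge\frac{v^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac12\min\Big\{\sqrt v,\ \frac v{c\ell m}\Big\}\gtrsim\min\big\{\ell m\sqrt{rcR},\ rR\ell m\big\}.\tag{C.1}
$$

**The full sequence.** Let $b=\max\{1,\lfloor\log_2n\rfloor\}$ and $k_0=1+\lfloor P/(2U)\rfloor$, so that $bk_0\asymp\kappa\lambda$. Set
$$
Q=\min\Big\{bk_0,\Big\lfloor\frac{N-1}2\Big\rfloor\Big\},\qquad N'=\Big\lfloor\frac{N-1}Q\Big\rfloor,
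$$
$$
m=\min\Big\{\Big\lfloor\frac D{2\ell}\Big\rfloor,\,N'-1\Big\},\qquad R=\Big\lfloor\frac{N'}{m+1}\Big\rfloor .
$$
These are positive integers with $R\ell m\asymp T/Q$ and $\ell m\asymp\min\{D,T/Q\}$.

Concatenate $Q$ segments, which occupy at most $N-1$ slots. Fill the remaining slots with one-slot phases. For $n\ge2$, these give every product demand $U$. For $n=1$, they are the phases above with $m=1$, using $\ell'$ in the last slot. The comparator keeps its last level during them, so they contribute nonnegative expected regret.

Any $D$ consecutive periods contain $2m$ consecutive slots. These include the end of one phase if $n\ge2$, and the ends of two phases if $n=1$. In both cases every product has demand at least $U$, so the sell-out time is at most $D$.

**The comparator.** Divide the segments into at most $k_0$ consecutive groups of size at most $b$. If $n\ge2$, number the products $0,\dots,n-1$, and let the $s$-th binary digit define the classes in the $s$-th segment of each group. Since $2^b\le n$, some product belongs to the better class in every segment of the group. The comparator holds that product. If $n=1$, each group is one segment, and the comparator uses the better level.

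At the end of a phase, the comparator has no stock if $n\ge2$, and at most $U/2$ if $n=1$. Its switches between groups are therefore feasible. Its path length is at most $2U(k_0-1)\le P$.

By (C.1) and $c\ge r$, the expected regret is
$$
\gtrsim U\min\big\{\sqrt{rcDQT},\ rT\big\}.
$$
If $Q=bk_0$, this is the claim. Otherwise $Q\asymp T/\ell$, so $DQ\gtrsim T$ and the expression is $\gtrsim UrT$. ∎

## Appendix D: Proof of Results in Section 5

### D.1 Proof of Corollary 5.1

Fix a product and put $b_t=\min\{d_t,U\}/U\in[0,1]$. Since $e^{-b}\le1-b/2$ on $[0,1]$, condition (5.1) bounds the conditional mean of $e^{-b_t}$ by $e^{-1/(2D_0)}$. By Markov's inequality, $k$ given consecutive periods have total demand below $U$ with probability at most $e^{1-k/(2D_0)}$.

A union bound gives $\mathbb P(D>k)\le nTe^{1-k/(2D_0)}$, and hence $\mathbb ED\lesssim D_0\ln(enT)$. The bound of Theorem 4.4 is concave in $D$, so Jensen's inequality completes the proof. ∎

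### D.2 Proof of Theorem 5.2

Choose any level $v_E\in[0,U]$ for each stationary piece $E$, and let $F_E$ be its distribution. Let $u$ be the plan that (4.1) produces from the targets $v_t=v_E$, $t\in E$. With one product, $u_t\ge v_t$. Lemma 4.1 gives
$$
V(u)\le(M-1)U,\qquad \sum_t(u_t-v_t)\le(L+D)MU.\tag{D.1}
$$

Let $\Phi_E$ be the minimum, over finite families of windows, of $v_E$ times the number of windows plus the demand in the uncovered periods of $E$. We compare both the steady state and the plan $u$ with $\Phi_E$.

First, run base-stock level $v_E$ on an infinite i.i.d. sequence from $F_E$. By (3.1), it sells at most $v_E$ in any window. Its expected sales in each block of length $|E|$ are thus at most $\mathbb E\Phi_E$. Letting the horizon grow in (3.2) gives
$$
|E|\,\bar C_{F_E}(v_E)\ge p\sum_{t\in E}\mathbb Ed_t+h|E|v_E-c\ell\,\mathbb E\Phi_E.\tag{D.2}
$$

Second, apply Lemma 3.2 to $u$ on $E$. The plan sells at least $v_E$ in each resulting window. It also meets all demand in the uncovered periods after the first $L$ periods of $E$. One further window covers those initial periods, so $u$ sells at least $\Phi_E-U$ during $E$.

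Combining this with (3.2), (D.1), and (D.2),
$$
\mathbb E\,C(u)\le\sum_E|E|\,\bar C_{F_E}(v_E)+c\ell MU+h(L+\mathbb ED)MU.
$$
The last two terms are $\lesssim Uc\bar DM$. Apply Corollary 5.1 with $P=(M-1)U$, and take the infimum over the levels $v_E$. ∎

## References

Agarwal N, Bullins B, Hazan E, Kakade S, Singh K (2019) Online control with adversarial disturbances. *ICML*.

Agrawal S, Jia R (2022) Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Operations Research* 70(3). arXiv:1905.04337.

Amiri NH, Sinclair SR, Udenio M (2026) Non-stationary inventory control with lead times. arXiv:2602.05799.

Anava O, Hazan E, Mannor S (2015) Online learning for adversaries with memory: Price of past mistakes. *NeurIPS*.

Buchbinder N, Chen S, Naor J, Shamir O (2012) Unified algorithms for online learning and competitive analysis. *COLT*.

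Hihat M, Gaïffas S, Garrigos G, Bussy S (2023) Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *NeurIPS*.

Huh WT, Janakiraman G, Muckstadt JA, Rusmevichientong P (2009) An adaptive algorithm for finding the optimal base-stock policy in lost sales inventory systems with censored demand. *Mathematics of Operations Research* 34(2).

Ichikawa K, Takemura K, Matsuoka T (2026) Online inventory optimization in non-stationary environment. *ICLR*.

Janakiraman G, Roundy RO (2004) Lost-sales problems with stochastic lead times: Convexity results for base-stock policies. *Operations Research* 52(5).

Le Boudec JY, Thiran P (2001) *Network Calculus*. Springer.

Lugosi G, Markakis MG, Neu G (2017) On the hardness of inventory management with censored demand data. arXiv:1710.05739.

Shi C, Chen W, Duenyas I (2016) Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand. *Operations Research* 64(2).

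Zhang H, Chao X, Shi C (2020) Closing the gap: A learning algorithm for lost-sales inventory systems with lead times. *Management Science* 66(5).

Zhang L, Lu S, Zhou ZH (2018) Adaptive online learning in dynamic environments. *NeurIPS*.

Zhao P, Wang YX, Zhou ZH (2022) Non-stationary online learning with memory and non-stochastic control. *AISTATS*.
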